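# Simultaneous input & state estimation, fixed-gain comparison and stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous input and state estimators track a linear system driven by a disturbance for which no model is available. Their gains are optimal at every step, yet their error covariance can diverge. For time-invariant systems without direct feedthrough, Abooshahab, Alyaseen, Bitmead and Hovd characterized convergence by the detectability of a certain matrix pair. Their proof converts the algorithm into the Riccati equation of an auxiliary system and then cites a Riccati convergence theorem. We give a short, self-contained proof which needs neither step. It assumes that the first Markov parameter of the disturbance channel has full column rank, that the measurement noise covariance is positive definite and that the system is stabilizable from the process noise. Sufficiency, necessity and stability of the limiting estimator all follow from one classical comparison argument, applied to the predictor gains which reject the disturbance. The same argument covers direct feedthrough of full column rank.

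## 1 Introduction

Simultaneous Input and State Estimation (SISE) uses the noisy output of a known linear system to reconstruct its state together with an unmodeled disturbance. The estimator gain is constrained so that the disturbance leaves no trace in the estimation error, and any remaining freedom is spent on reducing the error covariance. The constraint may exclude every stabilizing gain, so stability is in question even for an observable plant.

The constrained minimization is due to Kitanidis [2]. Gillijns and De Moor added the input estimate, both without feedthrough [3] and with full-rank feedthrough [4], and Yong, Zhu and Frazzoli [5] allowed feedthrough of any rank. Darouach and Zasadzinski [6] gave necessary and sufficient stability conditions for an unbiased minimum-variance state estimator. Further stability results for this family of filters appear in [5,7,8,9].

Our subject is the main stability theorem of Abooshahab, Alyaseen, Bitmead and Hovd [1, Theorem 2], which equates convergence of the SISE covariance with a detectability condition. Their proof decorrelates the outputs and uses partitioned inversion to obtain a standard Riccati equation with modified coefficients. It then checks stabilizability of those coefficients and invokes [10, Theorem 14.3.1], where the convergence analysis takes place.

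### Contributions & organization

We prove that theorem in full, under slightly weaker hypotheses, using only elementary matrix facts. The proof rests on a single affine set of predictor gains, which has two properties. The detectability condition says exactly that the set contains a stabilizing gain, and one step of SISE minimizes the covariance over the set. The covariance is therefore trapped between an increasing sequence and the covariance of a fixed-gain predictor.

The tools are classical. Monotone iteration from zero, comparison with a fixed gain and the eigenvector test on a Lyapunov equation come from Kalman filter theory; see Caines and Mayne [11] and especially Anderson and Moore [12, Section 4.4]. Sinopoli et al. [13], among others, write the covariance update as a minimum of affine maps. Rawlings, Quah and Müller [14] have recently used optimality to avoid Riccati algebra for the ordinary Kalman filter, by a different method. What we add is the choice of gain set, which lets the classical argument act on SISE as it stands and deliver both directions of the theorem.

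Section 2 fixes the model. Section 3 states the theorem for zero feedthrough. Section 4 gives its counterpart for full-rank feedthrough and explains why rank-deficient feedthrough is excluded. Section 5 compares the proof with that of [1], and Section 6 concludes. The proofs are collected in the Appendix.

## 2 Problem statement

Consider the time-invariant system

$$
x_{t+1}=Ax_t+Gd_t+w_t,\qquad y_t=Cx_t+Hd_t+v_t, \tag{1}
$$

with state $x_t\in\mathbb R^n$, unknown input $d_t\in\mathbb R^m$ and output $y_t\in\mathbb R^p$. The noises $w_t$ and $v_t$ are white and zero-mean, with covariances $Q\ge0$ and $R$. They are independent of each other, of the input and of $x_0$.

Inequalities between symmetric matrices refer to the semidefinite order. A matrix is *stable* if all its eigenvalues have modulus less than one. A pair $[A,C]$ is *detectable* if $A-NC$ is stable for some $N$.

**Assumption 1.** *$R>0$, and $[A,Q]$ is stabilizable: no $\xi\in\mathbb C^n\setminus\{0\}$ satisfies $\xi^*Q=0$ and $\xi^*A=\lambda\xi^*$ with $|\lambda|\ge1$.*

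In [1], $[A,Q]$ is taken to be reachable. This is stronger, because such a $\xi$ would satisfy $\xi^*A^kQ=0$ for all $k$. Observability of $[A,C]$, also assumed there, will not be needed.

## 3 Zero direct feedthrough

Let $H=0$ and impose the rank condition under which the algorithm is defined.

**Assumption 2.** *$\operatorname{rank}CG=m$.*

Starting from $P_0\ge0$, the algorithm of [3], in the form studied in [1], computes for $t\ge1$

$$
X_t=AP_{t-1}A^T+Q, \tag{2}
$$

$$
S_t=CX_tC^T+R,\qquad K_t=X_tC^TS_t^{-1}, \tag{3}
$$

$$
M_t=(G^TC^TS_t^{-1}CG)^{-1}G^TC^TS_t^{-1}, \tag{4}
$$

$$
\begin{aligned}
P_t={}&(I-K_tC)\big[(I-GM_tC)X_t(I-GM_tC)^T+GM_tRM_t^TG^T\big]\\
&+K_tRM_t^TG^T .
\end{aligned} \tag{5}
$$

With the prediction $z_t=A\hat x_{t-1|t-1}$, the estimates are

$$
\hat d_{t-1|t}=M_t(y_t-Cz_t),\qquad \hat x_{t|t}=z_t+L_t(y_t-Cz_t),
$$

where

$$
L_t=K_t+(I-K_tC)GM_t,\qquad I-L_tC=(I-K_tC)(I-GM_tC). \tag{6}
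$$

The prediction therefore obeys $z_{t+1}=Az_t+J(y_t-Cz_t)$ with $J=AL_t$. For an arbitrary gain $J$ in this recursion, the error $e_t=x_t-Gd_{t-1}-z_t$ satisfies

$$
e_{t+1}=(A-JC)(e_t+Gd_{t-1})+w_t-Jv_t .
$$

The disturbance drops out precisely when $J$ belongs to

$$
\mathcal J=\{J\in\mathbb R^{n\times p}:JCG=AG\}, \tag{7}
$$

and the error covariance is then propagated by the order-preserving affine map

$$
g_J(X)=(A-JC)X(A-JC)^T+JRJ^T+Q. \tag{8}
$$

We call $J$ *stabilizing* if $A-JC$ is stable.

### 3.1 Square case

When $p=m$, the only member of $\mathcal J$ is $AG(CG)^{-1}$. The predictor has the constant system matrix $A(I-G(CG)^{-1}C)$, whatever the noise covariances. Its eigenvalues are located in [1, Theorem 1]. The theorem below includes this case, with $C_2$ empty.

### 3.2 Non-square case

For $p\ge m$, let $\mathcal T$ be any invertible $p\times p$ matrix such that

$$
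\mathcal TC=\begin{bmatrix}C_1\\C_2\end{bmatrix},\qquad C_1G\ \text{is invertible},\qquad C_2G=0. \tag{9}
$$

Row reduction of $CG$ supplies one. The transformation in [1] is another, chosen so that it also decorrelates the measurement noise. Here $\mathcal T$ serves only to express the detectability condition.

**Theorem 1** ([1, Theorem 2]). *Let $H=0$, let Assumptions 1 and 2 hold, and fix any $P_0\ge0$. The following are equivalent.*

*(a) The pair $[A(I-G(C_1G)^{-1}C_1),\,C_2]$ is detectable.*

*(b) The sequence $P_t$ is bounded.*

*(c) The sequence $P_t$ converges.*

*When they hold, $P_t$, $K_t$ and $M_t$ have limits independent of $P_0$, and the limiting system matrix $(I-K_\infty C)(I-GM_\infty C)A$ is stable.*

The proof is in the Appendix. Its center is the pair of bounds (12): the covariance is no smaller than it would be if started from zero, and no larger than it would be if the gain were frozen at any member of $\mathcal J$.

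## 4 Nonzero direct feedthrough

### 4.1 Full-rank case

**Assumption 3.** *$\operatorname{rank}H=m$.*

Now let $X_t$ denote the state prediction covariance in the algorithm of [4], with $X_1\ge0$, and define $S_t$ and $K_t$ by (3). The remaining updates are

$$
\Delta_t=(H^TS_t^{-1}H)^{-1},\qquad M_t=\Delta_tH^TS_t^{-1},
$$

$$
X_{t+1}=\begin{bmatrix}A&G\end{bmatrix}
\begin{bmatrix}X_t-K_t(S_t-H\Delta_tH^T)K_t^T&-K_tH\Delta_t\\-\Delta_tH^TK_t^T&\Delta_t\end{bmatrix}
\begin{bmatrix}A^T\\G^T\end{bmatrix}+Q. \tag{10}
$$

The state prediction satisfies

$$
\hat x_{t+1|t}=(A-J_tC)\hat x_{t|t-1}+J_ty_t,\qquad J_t=AK_t+(G-AK_tH)M_t .
$$

Choose an invertible $\mathcal T$ such that

$$
\mathcal TH=\begin{bmatrix}\bar H\\0\end{bmatrix},\qquad \mathcal TC=\begin{bmatrix}\bar C_1\\\bar C_2\end{bmatrix},
$$

with $\bar H$ invertible.

**Theorem 2** (cf. [1, Theorem 4]). *Let Assumptions 1 and 3 hold, and fix any $X_1\ge0$. Detectability of $[A-G\bar H^{-1}\bar C_1,\,\bar C_2]$, boundedness of $X_t$ and convergence of $X_t$ are equivalent. When they hold, $X_t$ and $J_t$ have limits independent of $X_1$, and $A-J_\infty C$ is stable.*

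The argument is the same, with the constraint $JH=G$ in place of (7).

### 4.2 Rank-deficient case

We make no stability claim for $0<\operatorname{rank}H<m$. The criterion printed for that case in [1, Theorem 5] is detectability of $[A-G_1\bar H^{-1}\bar C_1,\bar C_2]$, where $G=[G_1\ \ G_2]$ and $G_1$ carries the inputs which have feedthrough. That criterion is not sufficient. Take

$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
C=\begin{bmatrix}0&0\\-2&1\end{bmatrix},\quad
H=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad G=Q=R=I .
$$

Here $[A,C]$ is observable, $\bar C_1=0$ and $\bar C_2G_2=1$. The hypotheses of that theorem hold, and the pair is detectable because $A$ is stable. Yet the noise-free trajectory $x_t=2^t(1,2)^T$, $d_t=2^t(0,4)^T$ gives $y_t\equiv0$. No estimator can distinguish this growing state from the zero state.

## 5 Upshots

### 5.1 Where the work is saved

The proof of Theorem 1 differs from that in [1] in four respects.

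1. **No auxiliary Riccati equation is derived.** The gain enters through one orthogonality relation. Noise decorrelation, partitioned inversion and the block formula for the gain are not required.
2. **No stabilizability property has to be transferred.** The noise term in (8) is $JRJ^T+Q$, with the original $Q$ and $R$. A left eigenvector of $A-JC$ which annihilates this term is already a left eigenvector of $A$.
3. **No convergence theorem is imported.** The limits needed are those of a geometric series and of a bounded monotone sequence.
4. **Necessity needs no separate argument.** The stabilizing gain is constructed from boundedness alone. The appendix of [1] spells out only the implication from detectability to convergence.

The use of predictor gains matters. If $A$ is singular and $p>m$, then $\mathcal J$ is strictly larger than the set $\{AL:LCG=G\}$ inherited from Kitanidis's filter gains. SISE remains optimal over the larger set, and that set contains every output injection allowed in condition (a).

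### 5.2 Behavior of the running algorithm

When (a) holds, the system matrices $(I-L_tC)A$ converge to a stable matrix. In a suitable norm they are eventually bounded by a constant less than one. So the estimator with its time-varying gains is itself exponentially stable.

When (a) fails, Step 3 of the proof, applied with $X_1=0$, shows that the nondecreasing lower bound in (12) is unbounded. Hence $\operatorname{tr}X_t\to\infty$ and, by (2), $\|P_t\|\to\infty$ for every $P_0\ge0$.

## 6 Fixed-gain observers and SISE

A stabilizing member of $\mathcal J$ defines a constant-gain unknown-input observer, a discrete-time counterpart of those studied by Hautus [15]. Under the assumptions of Theorems 1 and 2, SISE is stable exactly when such an observer exists. If one exists, SISE performs at least as well and its covariance is bounded. If the covariance is bounded, the limiting SISE gain provides the observer.

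## 7 Appendix

### Proof of Theorem 1

**Step 1: (a) holds if and only if $\mathcal J$ contains a stabilizing gain.** Write $J=[J_1\ \ J_2]\mathcal T$. By (9), $JCG=J_1C_1G$. So $J\in\mathcal J$ means that $J_1=AG(C_1G)^{-1}$, with $J_2$ arbitrary, and then

$$
A-JC=A(I-G(C_1G)^{-1}C_1)-J_2C_2 .
$$

**Step 2: SISE minimizes over $\mathcal J$.** Given $X\ge0$, let $S,K,M,P,L$ be the matrices (3)–(6) with $X$ in place of $X_t$. They depend continuously on $X$, because $S\ge R>0$ and $CG$ has full column rank. Put

$$
f(X)=APA^T+Q,\qquad J_X=AL .
$$

Since $MCG=I$, we have $LCG=G$, so both $AGM$ and $J_X$ lie in $\mathcal J$. We claim that

$$
f(X)=g_{J_X}(X)\le g_J(X)\qquad\text{for all }J\in\mathcal J. \tag{11}
$$

Let $J=J_X+N\in\mathcal J$, so that $NCG=0$. Using $KS=XC^T$, define

$$
E=J_XS-AXC^T=A(I-KC)GMS .
$$

By (4), $MS$ has the right factor $(CG)^T$, and hence $EN^T=0$. Expanding (8) now gives the inequality in (11):

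$$
g_J(X)-g_{J_X}(X)=EN^T+NE^T+NSN^T=NSN^T\ge0 .
$$

For the equality, use (6) to read (5) as $P=(I-LC)X(I-GMC)^T+LR(GM)^T$. With $N=AGM-J_X$,

$$
\begin{aligned}
f(X)&=(A-J_XC)X(A-J_XC-NC)^T+J_XR(J_X+N)^T+Q\\
&=g_{J_X}(X)+EN^T=g_{J_X}(X).
\end{aligned}
$$

This proves (11). In particular $f(X)\ge0$, so every $X_t\ge0$ and $X_{t+1}=f(X_t)$.

**Step 3: comparison.** If $0\le X\le Y$, then (11) gives $f(X)\le g_{J_Y}(X)\le g_{J_Y}(Y)=f(Y)$. Thus $f$ preserves order. Writing superscripts for iterates, induction gives

$$
f^t(0)\ \le\ X_{t+1}\ \le\ g_J^t(X_1)\qquad\text{for all }J\in\mathcal J,\ t\ge0. \tag{12}
$$

With $F=A-JC$, the upper bound is

$$
g_J^t(X_1)=F^tX_1(F^T)^t+\sum_{k=0}^{t-1}F^k(JRJ^T+Q)(F^T)^k .
$$

If $F$ is stable, this converges to a limit independent of $X_1$. So, by Step 1, (a) implies that $X_t$ is bounded.

Conversely, suppose that $X_t$ is bounded. The sequence $f^t(0)$ is nondecreasing, since $0\le f(0)$, and it is bounded by (12). It therefore converges to some $Z\ge0$, and $f(Z)=Z$ by continuity. Take $J=J_Z$ and $F=A-JC$. By (11),

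$$
Z=g_J(Z)=FZF^T+JRJ^T+Q .
$$

If $\xi^*F=\lambda\xi^*$ with $|\lambda|\ge1$, then

$$
0\ge(1-|\lambda|^2)\,\xi^*Z\xi=\xi^*JRJ^T\xi+\xi^*Q\xi .
$$

Since $R>0$ and $Q\ge0$, this forces $\xi^*J=0$ and $\xi^*Q=0$. Then $\xi^*A=\xi^*F=\lambda\xi^*$, and Assumption 1 gives $\xi=0$. Hence $F$ is stable, and (a) holds by Step 1.

For this $J$, the upper bound in (12) has the same limit as $g_J^t(Z)=Z$. The lower bound also tends to $Z$. Therefore $X_t\to Z$, and $Z$ does not depend on $X_1$.

**Step 4: return to $P_t$.** We have shown that (a), boundedness of $X_t$ and convergence of $X_t$ are equivalent. If (a) holds, then $P_t$, $K_t$, $M_t$ and $L_t$ converge, by continuity, to their values at $Z$. This gives (c), and (c) implies (b). If (b) holds, then $X_t$ is bounded by (2), which gives (a).

Finally, by (6), the limiting system matrix is $(I-L_\infty C)A$. It has the same eigenvalues as $A(I-L_\infty C)=A-J_ZC$, which is stable. $\square$

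### Proof of Theorem 2

Keep (8) and take $\mathcal J=\{J:JH=G\}$. Its members are $J=[G\bar H^{-1}\ \ J_2]\mathcal T$ with $J_2$ arbitrary, and for these

$$
A-JC=A-G\bar H^{-1}\bar C_1-J_2\bar C_2 .
$$

So the detectability condition again says that $\mathcal J$ contains a stabilizing gain.

Let $f$ be the continuous map $X_t\mapsto X_{t+1}$ in (10), and drop the time index. Put $B=G-AKH$ and $J_X=AK+BM$. Since $MH=I$, we have $J_X\in\mathcal J$. The matrix $E=J_XS-AXC^T=B\Delta H^T$ satisfies $EN^T=0$ whenever $NH=0$. The expansion in Step 2 therefore gives $g_{J_X}(X)\le g_J(X)$ for all $J\in\mathcal J$.

Completing the square in (8) gives

$$
g_J(X)=A(X-KSK^T)A^T+(J-AK)S(J-AK)^T+Q .
$$

Since $MSM^T=\Delta$,

$$
g_{J_X}(X)=A(X-KSK^T)A^T+B\Delta B^T+Q,
$$

which is (10) multiplied out. Thus (11) holds, and Step 3 applies unchanged. It gives the three equivalences and, when they hold, $X_t\to Z$ and $J_t\to J_Z$ with $A-J_ZC$ stable. $\square$
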